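# A Short Proof of the 3-Slope Theorem for the Infinite Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** Cornuéjols and Molinaro proved that a minimal valid function for the 2-row infinite relaxation is a facet if it is continuous and piecewise linear, with 3 slopes and 3 boundary directions. We give a short and elementary proof. Such a function has at most two slopes on every line parallel to one of three fixed vectors, and we work on these lines only. No tiling by parallelograms, Diophantine approximation, fixed-point argument or linear system for the gradients is needed. The same proof gives the extension due to Basu, Hildebrand, Köppe and Molinaro: for $m$ rows, a minimal valid function is a facet if it is continuous, piecewise linear and genuinely $m$-dimensional, with at most $m+1$ slopes.

**Keywords** Integer Programming, Cutting Planes, Infinite Relaxation, Facets, 3-Slope Theorem

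**Mathematics Subject Classification (2000)** 90C10

## 1 Introduction

Take $m$ rows of a simplex tableau of a pure integer program, and allow the basic variables to be negative. The resulting constraints, which define Gomory's corner polyhedron [5], ask for nonnegative integers $s_1,\dots,s_n$ with $f+\sum_j r^js_j\in\mathbb Z^m$. Gomory and Johnson [6] removed the dependence on the columns $r^j$ by giving every vector its own variable. This produces the *infinite relaxation*

$$
f+\sum_{r\in\mathbb R^m} r\,s_r\in\mathbb Z^m,\qquad s:\mathbb R^m\to\mathbb Z_+\ \text{ with finite support}. \tag{IR}
$$

Throughout, $f\in\mathbb R^m\setminus\mathbb Z^m$ is fixed. The surveys [1, 2] give background on the notions below.

**Valid functions.** A function $\pi:\mathbb R^m\to\mathbb R$ is *valid* if it is nonnegative and every solution $s$ of (IR) satisfies

$$
\sum_{r\in\mathbb R^m}\pi(r)s_r\ge 1. \tag{1}
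$$

Evaluating $\pi$ at the columns of the tableau then gives a cut for the integer program.

**Minimal functions, extreme functions and facets.** A valid function $\pi$ is *minimal* if no other valid function $\theta$ satisfies $\theta\le\pi$. The following classical characterization is the only result from the literature on which our proof depends.

**Theorem 1 (Gomory and Johnson [6])** *A nonnegative function $\pi:\mathbb R^m\to\mathbb R$ is a minimal valid function if and only if $\pi(0)=0$, $\pi$ is periodic modulo $\mathbb Z^m$, and for all $x,y\in\mathbb R^m$*

$$
\pi(x+y)\le\pi(x)+\pi(y)\quad\text{(subadditivity)},\qquad \pi(x)+\pi(-f-x)=1\quad\text{(symmetry)}.
$$

In particular, a minimal valid function satisfies $0\le\pi\le1$ and $\pi(-f)=1$.

Write $S(\pi)$ for the set of solutions of (IR) at which (1) is an equality. A valid function $\pi$ is a *facet* if the only valid $\theta$ with $S(\pi)\subseteq S(\theta)$ is $\pi$ itself. Facets are *extreme*, that is, they are not midpoints of two distinct valid functions [4, Lemma 1]. The model for all the results discussed here concerns a single row.

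**Theorem 2 (2-Slope Theorem [7, 8])** *For $m=1$, a minimal valid function that is continuous and piecewise linear with two slopes is a facet.*

Cornuéjols and Molinaro found its counterpart in the plane. Their definitions are recalled in Section 2.

**Theorem 3 (3-Slope Theorem [4])** *For $m=2$, a minimal valid function that is a continuous 3-slope function with 3 directions is a facet.*

Basu, Hildebrand, Köppe and Molinaro then treated any number of rows. They call a function on $\mathbb R^m$ *genuinely $m$-dimensional* if it does not factor through a linear map $\mathbb R^m\to\mathbb R^{m-1}$.

**Theorem 4 ([3])** *Let $\pi:\mathbb R^m\to\mathbb R$ be a minimal valid function that is continuous, piecewise linear and genuinely $m$-dimensional, with at most $m+1$ slopes. Then $\pi$ has exactly $m+1$ slopes and is a facet.*

The proofs in [3] and [4] take a minimal valid $\theta$ with $S(\pi)\subseteq S(\theta)$ and proceed in two stages. They first show that $\theta$ is affine on the pieces of $\pi$. They then construct a linear system satisfied by the gradients of both functions, and show that it has only one solution. In [4], the first stage uses tilings by parallelograms and a planar Interval Lemma, and the second uses Dirichlet's approximation theorem and a perturbed $6\times6$ matrix. The proof in [3], which the surveys [1, 2] follow, simplifies the analysis of the system. It still needs Dirichlet's theorem, and it adds the Lipschitz continuity of $\theta$ and the Knaster–Kuratowski–Mazurkiewicz lemma.

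**Our results.** We prove Theorem 3 without either stage. We find one number $\lambda$ such that $\theta-\lambda\pi$ is affine on every line parallel to one of three fixed vectors. A bounded affine function on a line is constant, so $\theta=\lambda\pi$, and evaluating at $-f$ gives $\lambda=1$. The argument does not depend on the dimension. We therefore write it for $m$ rows and obtain Theorems 2 and 4 as well.

The theorems are not new, and several ingredients of the proof are borrowed. Transferring additivity relations from $\pi$ to $\theta$, and using them to compare a step at the origin with a step elsewhere, is the method of Gomory and Johnson [7, 8]. In the plane, our three vectors are the boundary directions of [4], where they are also scaled to sum to zero. Other sources are indicated where they are used. What we believe to be new is the restriction to lines in these directions, together with the subtraction of $\lambda\pi$.

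## 2 Notation and Definitions

For any $\pi:\mathbb R^m\to\mathbb R$, let

$$
E(\pi)=\{(x,y):\pi(x+y)=\pi(x)+\pi(y)\}.
$$

**Piecewise linear functions.** A family of sets is *locally finite* if each bounded set meets only finitely many of its members. Let $g_1,\dots,g_n\in\mathbb R^m$ be distinct. We call $\pi$ *piecewise linear with gradients* (or *slopes*) $g_1,\dots,g_n$ if $\mathbb R^m$ is covered by a locally finite family of closed convex polyhedra, called *cells*, such that:

- on each cell, $\pi(x)-g_i\cdot x$ is constant for some $i$, in which case we say that the cell has gradient $g_i$;
- each $g_i$ is the gradient of some cell with non-empty interior.

This is the meaning of "continuous and piecewise linear" in Theorems 2 and 4, and it includes the functions considered in [3].

**3-Slope functions and directions.** In [4], a *polygon* is a locally finite union of convex polytopes in $\mathbb R^2$ whose interior is non-empty and path-connected. A *3-slope function* is a continuous function $\pi:\mathbb R^2\to\mathbb R$ with the following structure. Its gradient, where defined, takes three values $g_1,g_2,g_3$. If $D_i$ is the set where the gradient exists and equals $g_i$, then the closures of the path components of $D_1,D_2,D_3$ are polygons forming a locally finite tiling of the plane. On the polygons coming from $D_i$, the function is affine with gradient $g_i$.

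Taking as cells the polytopes that make up the polygons, we see that $\pi$ is piecewise linear with gradients $g_1,g_2,g_3$. A *direction* of $\pi$ is the direction, up to sign, of a non-degenerate segment in the boundary of one of the polygons.

**Subdividing segments.** A segment meets finitely many cells, each in a closed subsegment or a point. Hence it can be cut into finitely many pieces, each lying in one cell, and these pieces can be taken as short as we wish. Adding the increments of $\pi$ over the pieces gives

$$
\pi(x+u)-\pi(x)\le\max_i\, g_i\cdot u\qquad\text{for all }x,u\in\mathbb R^m. \tag{2}
$$

## 3 Structural Properties of Piecewise Linear Functions

Near the origin, a subadditive piecewise linear function is determined by its gradients. This is a form of the familiar fact that the derivative at the origin of such a function is sublinear (see [9]).

**Lemma 1** *Let $\pi$ be subadditive and piecewise linear with gradients $g_1,\dots,g_n$, and let $\pi(0)=0$. Then $\pi(u)=\max_i g_i\cdot u$ for all $u$ in some ball around the origin.*

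*Proof* Inequality (2) with $x=0$ gives "$\le$". For each $i$, choose $x_i$ in the interior of a cell with gradient $g_i$. If $u$ is small enough, then every $x_i+u$ stays in the chosen cell, and subadditivity gives $g_i\cdot u=\pi(x_i+u)-\pi(x_i)\le\pi(u)$. ∎

The next two lemmas turn the hypotheses of Theorems 3 and 4 into a condition on the gradients. Related statements appear in [4, Lemma 8] and in [3, Lemma 18 and Appendix A.3].

**Lemma 2** *Let $\pi$ be bounded and piecewise linear. If its gradients lie in an affine hyperplane, then there is $v\ne0$ such that $\pi(x+tv)=\pi(x)$ for all $x\in\mathbb R^m$ and $t\in\mathbb R$.*

*Proof* Let the hyperplane be $\{g: g\cdot v=c\}$. Subdividing the segment from $x$ to $x+tv$ gives $\pi(x+tv)=\pi(x)+ct$. Since $\pi$ is bounded, $c=0$. ∎

**Lemma 3** *The gradients of a bounded 3-slope function with 3 directions are affinely independent.*

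*Proof* Otherwise they lie on a line, and we may take $v$ from Lemma 2. Each $D_i$ is then a union of lines parallel to $v$. So is each of its path components, and hence so are each polygon $P$ and its boundary. If this boundary contained a segment not parallel to $v$, it would contain a strip. This is impossible, because the boundary of the closed set $P$ has empty interior. Thus the function has at most one direction, a contradiction. ∎

## 4 Uniqueness Theorem

The following statement takes the place of both stages of the earlier proofs. Note that $\theta$ is not assumed to be continuous or piecewise linear.

**Theorem 5 (Uniqueness Theorem)** *Let $\pi:\mathbb R^m\to\mathbb R$ be bounded, subadditive and piecewise linear with $m+1$ affinely independent gradients, and let $\pi(0)=0$. If $\theta:\mathbb R^m\to\mathbb R$ is bounded and nonnegative and $E(\pi)\subseteq E(\theta)$, then $\theta=\lambda\pi$ for some scalar $\lambda$.*

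### 4.1 Proof of the Uniqueness Theorem

The idea is easiest to see for $m=2$, where the gradients are the vertices of a triangle. In a direction perpendicular to a side, the two ends of that side give the same slope. So $\pi$ has at most two slopes on any line in this direction, and $\theta$ inherits this property. Subtracting a suitable multiple of $\pi$ makes the two slopes of $\theta$ equal. Because the three normal vectors can be scaled to sum to zero, the same multiple works for all three sides.

**Step 1: the directions.** Let $g_1,\dots,g_{m+1}$ be the gradients. For each $j$, take the affine function on $\mathbb R^m$ that equals $1$ at $g_j$ and $0$ at the other gradients, and write it as $g\mapsto p_j-g\cdot d_j$. Thus

$$
g_i\cdot d_j=p_j\quad(i\ne j),\qquad g_j\cdot d_j=p_j-1. \tag{3}
$$

These $m+1$ functions form a basis of the space of affine functions, so the vectors $d_j$ span $\mathbb R^m$. The functions sum to the constant $1$, so $\sum_j d_j=0$.

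By (3), $g_j$ maximizes $g_i\cdot d_k$ over $i$ for every $k\ne j$. Hence Lemma 1 provides $\epsilon>0$ such that, for all $j$ and all $t,t_k\in[0,\epsilon]$,

$$
\pi\Big(\sum_{k\ne j}t_kd_k\Big)=\sum_{k\ne j}p_kt_k, \tag{4}
$$

$$
\pi(td_j)=p_jt,\qquad \pi(-td_j)=(1-p_j)t. \tag{5}
$$

**Step 2: the choice of $\lambda$.** By (5) and $E(\pi)\subseteq E(\theta)$, the function $h(t)=\theta(td_j)$ satisfies $h(t+t')=h(t)+h(t')$ whenever $t,t'\ge0$ and $t+t'\le\epsilon$. We apply the classical argument for Cauchy's equation (compare [3, Lemma 22]). Additivity gives $h(q\epsilon)=qh(\epsilon)$ for rational $q\in[0,1]$, and $h$ is nondecreasing on $[0,\epsilon]$ because $h\ge0$. So $h$ is linear there:

$$
\theta(td_j)=a_jt\qquad(0\le t\le\epsilon) \tag{6}
$$

for some $a_j$. Define $\lambda=\sum_ja_j$.

Now form the sum $-td_j=\sum_{k\ne j}td_k$ one term at a time. By (4), each addition is a pair in $E(\pi)$, and hence in $E(\theta)$. Therefore

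$$
\theta(-td_j)=\sum_{k\ne j}a_kt=(\lambda-a_j)t\qquad(0\le t\le\epsilon). \tag{7}
$$

Put $\varphi=\theta-\lambda\pi$ and $c_j=a_j-\lambda p_j$. Then $\varphi$ is bounded and $E(\pi)\subseteq E(\varphi)$. From (5), (6) and (7) we get

$$
\varphi(td_j)=c_jt,\qquad\varphi(-td_j)=-c_jt\qquad(0\le t\le\epsilon). \tag{8}
$$

**Step 3: moving along a line.** We claim that

$$
\varphi(x+td_j)=\varphi(x)+c_jt\qquad\text{for all }x\in\mathbb R^m,\ t\ge0. \tag{9}
$$

By subdividing, we may assume that $t\le\epsilon$ and that $x$ and $y=x+td_j$ lie in one cell, say with gradient $g_i$. We use (3) and (5) in each of two cases.

- If $i\ne j$, then $\pi(y)-\pi(x)=p_jt=\pi(td_j)$. So $(x,td_j)\in E(\pi)$, and $\varphi(y)=\varphi(x)+\varphi(td_j)$.
- If $i=j$, then $\pi(x)-\pi(y)=(1-p_j)t=\pi(-td_j)$. So $(y,-td_j)\in E(\pi)$, and $\varphi(x)=\varphi(y)+\varphi(-td_j)$.

In both cases (8) gives (9).

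Since $\varphi$ is bounded, (9) forces $c_j=0$. Thus $\varphi$ is constant on every line parallel to one of the $d_j$. These vectors span $\mathbb R^m$, so $\varphi$ is constant. Finally $\varphi(0)=0$ by (8), and therefore $\theta=\lambda\pi$. ∎

## 5 The 3-Slope Theorem

It remains to pass from $S(\cdot)$ to $E(\cdot)$. We use the computation behind the Facet Theorem of [8], as presented in [4, Appendix B.2]. It applies to any valid $\theta$, so there is no need to replace $\theta$ by a minimal function.

**Lemma 4** *Let $\pi$ be a minimal valid function and let $\theta$ be a valid function with $S(\pi)\subseteq S(\theta)$. Then $0\le\theta\le1$, $\theta(-f)=1$ and $E(\pi)\subseteq E(\theta)$.*

*Proof* A finite list of vectors with sum $-f$ defines a solution of (IR), in which $s_r$ counts the occurrences of $r$. So if the values of $\pi$ on such a list add up to $1$, then so do the values of $\theta$. By the symmetry of $\pi$, this applies to the lists $(-f)$ and $(x,-f-x)$. Hence $\theta(-f)=1$ and $\theta(x)+\theta(-f-x)=1$. As $\theta\ge0$, we also have $\theta\le1$.

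If $(x,y)\in E(\pi)$, the same observation applies to the list $(x,y,-f-x-y)$. Therefore

$$
\theta(x)+\theta(y)=1-\theta(-f-x-y)=\theta(x+y). \qquad ∎
$$

### 5.1 Proof of Theorem 3

By Theorem 1, $\pi$ is bounded and subadditive, with $\pi(0)=0$ and $\pi(-f)=1$. By Lemma 3, its three gradients are affinely independent. Let $\theta$ be valid with $S(\pi)\subseteq S(\theta)$. Lemma 4 allows us to apply Theorem 5, which gives $\theta=\lambda\pi$. Since $\theta(-f)=\pi(-f)=1$, we have $\lambda=1$. So $\pi$ is a facet. ∎

### 5.2 Proof of Theorems 2 and 4

A function that is constant on all lines parallel to some $v\ne0$ factors through the projection along $v$. So, under the hypotheses of Theorem 4, Lemma 2 shows that the gradients lie in no affine hyperplane. As there are at most $m+1$ of them, there are exactly $m+1$, and they are affinely independent. The argument of Section 5.1 now applies unchanged. Theorem 2 is the case $m=1$. ∎

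## 6 Tightness

Two examples from [4, Section 6] show where the proof needs the gradients to be the vertices of a simplex.

The first is a minimal 3-slope function that has only one direction and is not a facet. Its gradients $(\frac83,0)$, $(-\frac43,0)$ and $(-4,0)$ are collinear, so the vectors $d_j$ of Step 1 do not exist.

For the second, let $f=(\frac12,\frac12)$ and let $\delta(z)$ be the distance from $z$ to the nearest integer. The minimal 4-slope function $\pi(x)=\delta(x_1)+\delta(x_2)$ is the average of the valid functions $\theta(x)=2\delta(x_1)$ and $2\delta(x_2)$. It does have two slopes on every horizontal and every vertical line. However, $\theta-\lambda\pi$ is affine on horizontal lines only for $\lambda=2$, and on vertical lines only for $\lambda=0$. What fails is (7), which makes a single $\lambda$ serve all directions.

## 7 Conclusions

The 3-Slope Theorem and its extension to $m$ rows follow from an argument on lines. The hypothesis on directions is used only to make the gradients affinely independent. The earlier proofs use the values of $\pi$ on the translated lattice $\mathbb Z^m-f$ to determine the gradients of $\theta$, and this is the source of most of their difficulty. Here boundedness and the single value $\pi(-f)=1$ are enough. It would be interesting to know which configurations of more than $m+1$ gradients admit a similar argument.
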